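# When Diffusion Maps See Degree: A Dimension Threshold for Network Dependence Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The population diffusion map of a degree-corrected network records where a node sits but not how popular it is. We ask whether the distance correlation permutation test on *sample* diffusion maps shares this blindness. For an attribute that depends on degree and is independent of position, the answer is governed by the intrinsic dimension $s$ of the latent positions. With $n$ nodes and average degree $d$, and for $s$ below both three and the ambient dimension, the test keeps its nominal level if and only if $d\gg n^{2/(1+s)}$. When $d\ll n^{2/(1+s)}$ it detects every such attribute. Above dimension three the threshold is $\sqrt n$, under a nondegeneracy condition. In particular, the test rejects with probability tending to one in the dense degree-corrected block model, the critical dimension for dense graphs is one, and deleting edges at random can raise the rejection probability from the nominal level to one.

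*Keywords:* testing independence, degree correction, diffusion distance, distance correlation, intrinsic dimension

## 1 Introduction

Nodes of real networks differ both in whom they connect to and in how many connections they make. The two features usually have different scientific meanings, and much methodology has been designed to separate them [3, 4]. When a nodal attribute is found to depend on a network, one would like to know which feature is responsible.

The test proposed in [1] and developed in [2] embeds the nodes by diffusion maps [5] and compares the embedding with the attributes through a distance-based correlation [6]. Its null hypothesis is that the limiting diffusion map is independent of the attribute. In [1] the embedding comes from the transition matrix of the random walk, and a node's degree parameter cancels from its population transition probabilities. An attribute that depends only on degree therefore satisfies the null hypothesis, and its distance correlation tends to zero. However, this does not determine what the test does, because the permutation critical value also tends to zero, at rate $1/n$.

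The closest results at that scale concern two-sample testing. Tang et al. [7] showed for dense graphs that estimated latent positions can replace the true ones in a kernel statistic. Agterberg et al. [8] obtained this for average degree $d\gg\sqrt n\log n$. Both results assume a twice differentiable kernel, which excludes the Euclidean distance. On the other hand, Alyakin et al. [9] observed that unequal estimation variances inflate the size of such tests in finite samples, and proposed a correction supported by simulations. The mechanism studied here is theirs, with degree taking the place of graph size. To our knowledge, it has not been determined when the effect survives in the limit.

We show that it can survive even in dense graphs, and we locate the boundary. A Riesz energy of the latent distribution gives a sufficient condition for the nominal level. For latent distributions of low intrinsic dimension, this condition is also necessary, whatever the form of the dependence on degree. Smoothing the distance removes the role of dimension and leaves a sharp threshold at $d=\sqrt n$.

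## 2 Results

### 2.1 Diffusion Maps and Degree Noise

Let $\omega_i=(Z_i,V_i,X_i)$ be bounded and *i.i.d.*, with a law that does not depend on $n$. Here $Z_i\in\mathbb R^p$, $p\ge1$, is a position with law $\mu$, $V_i\geq c>0$ is a degree parameter, and $X_i\in\mathbb R^q$ is a nonconstant attribute. Primes denote independent copies. Given the $\omega_i$, the graph is simple and undirected, with independent edges and
$$E(A_{ij}\mid\omega_1,\dots,\omega_n)=\rho_nV_iV_j\,\kappa(Z_i,Z_j),\qquad \kappa(z,z')=1+z^T\Lambda z'. \tag{1}$$
We assume that $\Lambda$ is diagonal and invertible, that $\kappa(Z,Z')\ge c$, and that
$$EV=1,\qquad E(VZ)=0,\qquad E(VZZ^T)=I.$$
Every finite-rank graphon of rank at least two that is bounded above and away from zero has this form. One takes $V$ to be the normalized degree function and $Z$ to be the nontrivial eigenfunctions of the random walk.

Put $d=n\rho_n$ and $\delta=d^{-1/2}$. Throughout, the diffusion time $t\ge3$ is fixed and
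$$d^{\,t-2}\ge cn. \tag{2}$$
For the choice $t=5$ made in [1], this allows all degrees from $n^{1/3}$ to $n$.

Let $d_i$ be the degrees, $P_{ij}=A_{ij}/d_i$ and $\pi_i=d_i/\sum_jd_j$. The sample and population diffusion maps are
$$\hat u_i=\big((P^t)_{ik}/\sqrt{\pi_k}\big)_{k=1}^n,\qquad u_i=\Lambda^tZ_i .$$
The distances between the $\hat u_i$ equal those of the spectral form of the diffusion map, with all eigenvectors retained and normalized in $L^2(\pi)$ [5]. The degree parameter is absent from $u_i$. It enters $\hat u_i$ through the noise
$$\eta_i=\frac1{dV_i}\sum_jA_{ij}(\Lambda^{-1}Z_j-Z_i).$$
Given $\omega_i$, this noise is centered, with covariance asymptotic to $\delta^2\Sigma(Z_i)/V_i$, where
$$\Sigma(z)=E\big[V'\kappa(z,Z')(\Lambda^{-1}Z'-z)(\Lambda^{-1}Z'-z)^T\big].$$

**Lemma 2.1** (Expansion of diffusion maps)**.** There are a random vector $\bar u$ and a random $n\times p$ matrix $T$, with $T^TT\to\Lambda^{2t}$ in probability, such that
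$$\hat u_i=\bar u+T(Z_i+\eta_i)+\zeta_i,\qquad \frac1n\sum_i|\zeta_i|^2=O_P(\delta^4).$$
Moreover, $|n^{-1}\sum_if(\omega_i)\zeta_i|=o_P(\delta^2+n^{-1/2})$ for every bounded $f$ with $E[f(\omega)\mid Z]=0$.

All proofs are given in the Appendix.

### 2.2 Rejection Probability via Latent Dimension

Let $\mathtt{dCov}$ be the sample distance covariance, that is, the average entrywise product of the two doubly centered distance matrices. Fix $\alpha\in(0,1)$. The test rejects when $\mathtt{dCov}(\hat u,X)$ exceeds the $1-\alpha$ quantile of its values over permutations of the attributes. Using $\mathtt{dCorr}$ gives the same test. Let $\beta_n$ be the rejection probability. From now on we assume
$$H_0:\quad X\text{ is independent of }u,\text{ equivalently of }Z.$$
Define the truncated Riesz energy and its associated scale by
$$\mathcal E(h)=E\,(h+|Z-Z'|)^{-3},\qquad \Delta_n=\delta^4\,\mathcal E(\delta).$$

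**Theorem 2.2** (Blindness to degree)**.** If $n\Delta_n\to0$, then $n\{\mathtt{dCov}(\hat u,X)-\mathtt{dCov}(u,X)\}\to0$ in probability, and $\beta_n\to\alpha$.

Call $X$ *degree-linked* if it is not conditionally independent of $V$ given $Z$. Under $H_0$, this means exactly that $X$ is not independent of $(Z,V)$. Say that $\mu$ has *dimension* $s$ if
$$\mu(B(z,r))\le Cr^s\ \text{ for all }z,r,\qquad \liminf_{r\to0}r^{-s}\mu(B(z,r))>0\ \text{ for $\mu$-almost all }z .$$
Block models have $s=0$, and a bounded density on a compact $s$-dimensional submanifold has dimension $s$. Fractional values are allowed. Summing over dyadic shells shows that $\mathcal E(h)$ is $O(h^{s-3})$ for $s<3$, is $O(\log(1/h))$ for $s=3$, and is bounded for $s>3$.

**Theorem 2.3** (Dimension threshold)**.** Assume that $\mu$ has dimension $s<\min(p,3)$ and that $X$ is degree-linked. Put $\gamma_n=n\,d^{-(1+s)/2}$.

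1. If $\gamma_n\to0$, then $\beta_n\to\alpha$.
2. If $\liminf\gamma_n>0$, then $\liminf\beta_n>\alpha$.
3. If $\gamma_n\to\infty$, then $\beta_n\to1$.

In particular, $\beta_n\to\alpha$ if and only if $d/n^{2/(1+s)}\to\infty$.

The exponent has a simple interpretation. A fraction of order $\delta^s$ of all pairs lie within the noise level $\delta$ of each other. For these pairs the degrees change the diffusion distance by an amount of order $\delta$. The resulting contribution $\delta^{1+s}$ competes with a critical value of order $1/n$.

This contribution comes from the corner of the Euclidean norm at zero. Define the *smoothed test* by replacing each diffusion distance $r$ with $\int_0^r\operatorname{erf}(v)\,dv$, and let $\beta_n^{\rm sm}$ be its rejection probability.

**Theorem 2.4** (The $\sqrt n$ barrier)**.** The following hold for every $\mu$ in the model.

1. If $d/\sqrt n\to\infty$, then $\beta_n^{\rm sm}\to\alpha$.
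2. If $d/\sqrt n\to0$, and $E[V^{-1}\mid Z,X]\ne E[V^{-1}\mid Z]$ with positive probability, then $\beta_n\to1$ and $\beta_n^{\rm sm}\to1$.

Together with Theorem 2.2, this places the threshold of the original test at $\sqrt n$ when $s>3$.

## 3 Examples

The examples below are consequences of the theorems and involve no simulation. In all of them $t=5$, the parameter $V$ is uniform on $(1-\tau,1+\tau)$ for some $0<\tau<1$ and is independent of $Z$, and $X=1\{V>1\}$.

First consider the degree-corrected block model in Equation 5 of [1], with edge probabilities $0.2V_iV_j$ within blocks and $0.05V_iV_j$ between blocks. It is model (1) with $Z=\pm1$, $\Lambda=0.6$ and $\rho_n=0.125$. Our attribute is independent of the blocks, and hence of the population diffusion map. Nevertheless $\gamma_n\asymp\sqrt n$, so the test rejects with probability tending to one. The smoothed test has asymptotic level $\alpha$.

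Next let $Z$ be uniform on the sphere of radius $\sqrt p$, with $\Lambda=\lambda I$ and $0<\lambda<1/p$. Then $s=p-1$.

| Latent space | Dense graph | Threshold degree |
|---|---|---|
| Two points | $\beta_n\to1$ | never reached |
| Circle | $\liminf\beta_n>\alpha$ | $n$ |
| $S^2$ | $\beta_n\to\alpha$ | $n^{2/3}$ |
| $S^3$ | $\beta_n\to\alpha$ | between $\sqrt n$ and $\sqrt{n\log n}$ |
| $S^s$, $s\ge4$ | $\beta_n\to\alpha$ | $\sqrt n$ |

Finally, take a dense graph from any of the last three rows. Keep each edge independently with probability $n^{-3/5}$. The result is again of the form (1), with $d\asymp n^{2/5}$, and now $\beta_n\to1$. Thus the test misses the dependence in the full graph but finds it after almost all edges have been discarded.

## 4 Conclusion And Future Work

We showed that the diffusion test can detect degree through estimation noise alone, and that latent dimension and sparsity determine when it does. If the question is whether attributes depend on *position*, the results describe a type I error that can tend to one. If the question is whether they depend on the *network in any way*, the results describe power that disappears in dense graphs of latent dimension above one.

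Several cases remain. First, the bounds differ by a logarithmic factor at $s=3$, and for $s=p\le2$ we have only Theorems 2.2 and 2.4. Second, we have not treated the multiscale statistic `MGC` or kernels of infinite rank. Third, the embedding in [2] uses the symmetric normalization, which retains degree in the limit, so it poses a different problem.

## 5 Appendix

Constants $c,C$ may depend on the model and on $t$. We write $\operatorname{avg}_i$ for $n^{-1}\sum_i$, and $E_{12}$ for expectation given $\omega_1,\omega_2$. Note that $1/n=O(\delta^2)$ and $\Delta_n\ge c\delta^4$.

### 5.1 Proof of the Expansion

For a bounded function $\phi(z,\omega')$, define
$$\bar\phi(z)=E[V'\kappa(z,Z')\phi(z,\omega')],\qquad S_i^\phi=\sum_{j\ne i}\Big(\frac{A_{ij}\phi(Z_i,\omega_j)}{dV_i}-\frac{\bar\phi(Z_i)}n\Big).$$
For $\phi_0=\Lambda^{-1}Z'-z$ we have $\bar\phi_0=0$ and $S_i^{\phi_0}=\eta_i$. Put
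$$\Gamma(z_1,z_2)=E[V'^2\kappa(z_1,Z')\kappa(z_2,Z')\phi_0(z_1,\omega')\phi_0(z_2,\omega')^T].$$

**Lemma 5.1** (Neighbor sums)**.** The following hold uniformly in the conditioning variables.

(a) $E_{12}|S_1^\phi|^k\le C_k\delta^k$ for every $k\geq1$.

(b) $E_{12}[\eta_1\eta_2^T]$ is $O(1/n)$ and depends only on $(Z_1,Z_2)$.

(c) Let $Q_i=S_i^\phi S_i^\psi-\delta^2\,\overline{\phi\psi}(Z_i)/V_i$, where the scalar functions $\phi,\psi$ may differ for $i=1,2$. Then $E_{12}[Q_1Q_2]=n^{-2}F(Z_1,Z_2)+O(\delta^5)$ with $F$ bounded.

(d) Given $\omega_1,\dots,\omega_4$, the vector $(\eta_1,\dots,\eta_4)/\delta$ is within $o(1)$ of a centered Gaussian in the bounded Lipschitz metric. The Gaussian has diagonal covariance blocks $\Sigma(Z_i)/V_i$ and off-diagonal blocks $\rho_n\Gamma(Z_i,Z_j)$.

***Proof.*** Summands indexed by a conditioned node are $O(\delta^2)$. The others form centered vectors that are *i.i.d.* over $j$, with $k$th absolute moments $O(d^{1-k}/n)$. Rosenthal's inequality gives (a). Direct calculation gives
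$$E_{12}[\eta_1\eta_2^T]=\frac{n-2}{n^2}\Gamma(Z_1,Z_2)+\frac{\kappa(Z_1,Z_2)}{nd}(\Lambda^{-1}Z_2-Z_1)(\Lambda^{-1}Z_1-Z_2)^T,$$
which is (b).

For (c), dropping the summands of the edge $\{1,2\}$ costs $O(\delta^5)$. A fourth moment then equals the sum over its three pairings, up to a cumulant of order $\delta^6$. Up to $O(\delta^4)$, the covariance of $S_i^\phi$ and $S_i^\psi$ is
$$\delta^2\,\overline{\phi\psi}(Z_i)/V_i-\bar\phi(Z_i)\bar\psi(Z_i)/n .$$
To the same accuracy, covariances between nodes 1 and 2 are $1/n$ times a bounded function of $(Z_1,Z_2)$, because $V_1V_2$ cancels. This proves (c).

The same covariance calculation and Lindeberg's theorem give (d), since the normalized third moments sum to $O(\delta)$. □

For $h\ge\delta$ and $a,b\in[0,1]$,
$$h+|Z_1-Z_2|\le(h+|Z_1-Z_2+a\eta_1-b\eta_2|)(1+|\eta_1|/\delta+|\eta_2|/\delta).$$
Hence (a) gives, for fixed $j,k\ge0$,
$$E_{12}\Big[|\eta_1|^j|\eta_2|^j\sup_{a,b}(h+|Z_1-Z_2+a\eta_1-b\eta_2|)^{-k}\Big]\le C\delta^{2j}(h+|Z_1-Z_2|)^{-k}. \tag{3}$$

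***Proof of Lemma 2.1.*** Let $M$ have rows $(1,Z_i^T)$. Put $\mathbf V=\operatorname{diag}(V_i)$, $\mathbf D=\operatorname{diag}(d_i)$, $J=\operatorname{diag}(1,\Lambda)$, and
$$P_0=n^{-1}MJM^T\mathbf V,\qquad\bar A=d\,\mathbf VP_0,\qquad\Pi=M(M^T\mathbf VM)^{-1}M^T\mathbf V,\qquad N=I-\Pi .$$
Then $M^T\mathbf VM/n\to I$, $\|\Pi\|=O_P(1)$, $N^2=N$, $NM=0$ and $NP_0=P_0N=0$.

Let $g_i=d_i/(dV_i)-1=S_i^1-1/n$. By Lemma 5.1(a) and (2), both $\max_i|g_i|$ and $\max_i|n\pi_i/V_i-1|$ tend to zero in probability.

Theorem 5.2 of [10] states that an adjacency matrix with independent edges of probability $O(d/n)$, where $d\ge c\log n$, is within $O_P(\sqrt d)$ of its mean in operator norm. Thus $\|A-\bar A\|=O_P(\sqrt d)$. We have
$$P-P_0=\mathbf D^{-1}(A-\bar A)-\operatorname{diag}\big(g_i/(1+g_i)\big)P_0,$$
and the last term has Frobenius norm $O_P(\delta)$. Therefore $\|P-P_0\|$, $\|PN\|$ and $\|NP\|$ are all $O_P(\delta)$. The matrix $P^{t-2}-(P-P_0)^{t-2}$ has bounded rank and norm $O_P(1)$, so (2) gives
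$$\|P^{t-2}\|_F=O_P(1+\sqrt n\,\delta^{t-2})=O_P(1).$$

Put $U_k=P^k\operatorname{diag}(\pi)^{-1/2}$ and write $\Pi U_k=MB_k$. Reversibility gives $U_kU_k^T=P^{2k}\operatorname{diag}(\pi)^{-1}$, whence
$$B_kB_k^T=n^{-1}M^T\mathbf VP_0^{2k}M+o_P(1)\to J^{2k}.$$
The $\hat u_i$ are the rows of
$$U_t=PMB_{t-1}+(PN)(NP)U_{t-2}. \tag{4}$$
Row $i$ of $PM$ consists of $1$ followed by $\Lambda\{Z_i+\eta_i/(1+g_i)\}$. Let $\bar u$ be the first row of $B_{t-1}$, and let $T^T$ be $\Lambda$ times its remaining rows. Then $T^TT\to\Lambda^{2t}$. Also, $\zeta_i$ equals $-T\eta_ig_i/(1+g_i)$ plus row $i$ of the last term of (4). That term has Frobenius norm $O_P(\delta^2\sqrt n)$, and the first assertion follows.

For the second assertion, write $f=(f(\omega_i))_i$. Call a term *negligible* if it is $o_P(\delta^2+n^{-1/2})$. By Lemma 5.1(a,c), an average of the $Q_i$, weighted by a bounded function of $\omega_i$, has second moment $O(\delta^4/n+n^{-2}+\delta^5)$, and so is negligible. Since $\bar\phi_0=0$, this covers
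$$\operatorname{avg}_if_i\eta_ig_i/(1+g_i)=\operatorname{avg}_if_i\eta_iS_i^1+O_P(\delta^3).$$

The last term of (4) equals $PN(PM)B_{t-2}+(PN)^2(NP)U_{t-3}$. After multiplication by $f^T/n$, its second part is $O_P(\delta^3)$. In the first part, $N$ annihilates $M$, and replacing $\eta_i/(1+g_i)$ by $\eta_i$ costs $O_P(\delta^3)$. It remains to bound
$$n^{-1}f^TPNe=n^{-1}f^T\mathbf D^{-1}(A-\bar A)(e-\Pi e),$$
where $e\in\mathbb R^n$ lists one coordinate of the $\eta_i$.

Lemma 5.1(a,b) gives $n^{-1}M^T\mathbf Ve=O_P(n^{-1/2})$. So $|\Pi e|=O_P(1)$, and $\Pi e$ contributes $O_P(\delta n^{-1/2})$. Replacing $\mathbf D$ by $d\mathbf V$ costs $O_P(\delta^3)$. What is left is
$$\operatorname{avg}_jV_je_jS_j^\psi-(n^{-1}f^TM)\,J\,(n^{-1}M^T\mathbf Ve),\qquad\psi(z,\omega')=f(\omega')/V'.$$
Because $E[f\mid Z]=0$, we have $\bar\psi=0$, $\overline{\phi_0\psi}=0$ and $n^{-1}f^TM\to0$. Both terms are therefore negligible. □

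### 5.2 Splitting the Distance Covariance

We use Schoenberg's representation of the norm as a mixture of Gaussians. With $c_0=1/(2\sqrt\pi)$, put
$$\ell_h(w)=c_0\int_0^{h^{-2}}(1-e^{-a|w|^2})a^{-3/2}da,\qquad r_h(w)=c_0\int_{h^{-2}}^\infty e^{-a|w|^2}a^{-3/2}da .$$
Then $|w|=\ell_h(w)+r_h(0)-r_h(w)$, and $\ell_1(w)=\int_0^{|w|}\operatorname{erf}(v)\,dv$. The function $r_h(w)=h\,r_1(w/h)$ is 1-Lipschitz. Differentiating under the integral gives the dimension-free bounds
$$r_h(w)\le \frac{Ch^4}{(h+|w|)^{3}},\qquad\|D^2r_h(w)\|\le \frac{Ch^{1/2}}{|w|^{3/2}},\qquad\|D^j\ell_h(w)\|\le \frac{C_j}{(h+|w|)^{j-1}}\quad(j\ge2). \tag{5}$$

Choose Hilbert space embeddings with
$$\|\Psi(v)-\Psi(w)\|^2=2|v-w|,\qquad\|\Phi_h(v)-\Phi_h(w)\|^2=2\ell_h(v-w),\qquad\langle\Theta_h(v),\Theta_h(w)\rangle=r_h(v-w).$$
The map $\Phi_h$ is smooth. For $j\ge1$ and unit directions, (5) gives
$$|\langle D^j\Phi_h(v),D^j\Phi_h(w)\rangle|\le C(h+|v-w|)^{1-2j}. \tag{6}$$
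The mean of $\Psi$ determines a law with finite first moment, because Euclidean space has strong negative type [11].

Put $x_i=\Psi(X_i)-E\Psi(X)$ and $\tilde x_i=x_i-\bar x$, where $\bar x=\operatorname{avg}_ix_i=O_P(n^{-1/2})$. Under $H_0$ we have $E[x\mid Z]=0$. For any points $v_1,\dots,v_n$,
$$\mathtt{dCov}(v,X)=\|L_h(v)\|^2+\|R_h(v)\|^2,$$
$$L_h(v)=\operatorname{avg}_i\tilde x_i\otimes\Phi_h(v_i),\qquad R_h(v)=\operatorname{avg}_i\tilde x_i\otimes\Theta_h(v_i).$$
The norm $\|R_h\|$ increases with $h$, and the smoothed statistic is $\|L_1(\hat u)\|^2$. We set $\|L_0\|^2=\mathtt{dCov}$. For points in $\mathbb R^p$,
$$\|L_h(v)\|^2=\int\|\operatorname{avg}_j\tilde x_je^{i\xi\cdot v_j}\|^2\varrho_h(\xi)\,d\xi,\qquad\varrho_h(\xi)=c_p\int_0^{h^{-2}}e^{-|\xi|^2/4a}a^{-(p+3)/2}da . \tag{7}$$

Translate so that $\bar u=0$, and put
$$y_i=\Lambda^t(Z_i+\eta_i),\qquad \tilde y_i=T(Z_i+\eta_i).$$
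By polar decomposition, $\tilde y_i=OKy_i$, where $O$ is an isometry and $K\to I$. The density $\varrho_h$ is radially decreasing and satisfies $\varrho_h(\lambda\xi)=\lambda^{-p-1}\varrho_{\lambda h}(\xi)$. A change of variables in (7) therefore shows that, for fixed $\theta\in(0,1)$ and $h\ge0$, with probability tending to one,
$$(1-\theta)\|L_{(1+\theta)h}(y)\|\le\|L_h(\tilde y)\|\le(1+\theta)\|L_{(1-\theta)h}(y)\|. \tag{8}$$

**Lemma 5.2** (Removing the remainder)**.** For fixed $\varepsilon>0$, $\|L_\varepsilon(\hat u)-L_\varepsilon(\tilde y)\|=o_P(\delta^2+n^{-1/2})$. Moreover,
$$\mathtt{dCov}(\hat u,X)^{1/2}=(1+o_P(1))\,\mathtt{dCov}(y,X)^{1/2}+o_P(\Delta_n^{1/2}+n^{-1/2}).$$

***Proof.*** Taylor's theorem and (6) give
$$L_\varepsilon(\hat u)-L_\varepsilon(\tilde y)=\operatorname{avg}_ix_i\otimes D\Phi_\varepsilon(TZ_i)\zeta_i+O_P(\delta^3).$$
Replace $Z_i$ by a representative of its cell in a finite partition of mesh $\theta$. Replace $x_i$ by a finite-dimensional projection with $L^2$ error at most $\theta$. By Cauchy–Schwarz, these changes cost $\theta\,O_P(\delta^2)$. The finitely many remaining terms are covered by Lemma 2.1, with $f$ a coordinate of $x$ times the indicator of a cell. Letting $\theta\to0$ proves the first claim.

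Next, $\|R_\varepsilon(\hat u)-R_\varepsilon(\tilde y)\|^2\le Cn^{-2}\sum_{i,j}|m_{ij}|$, where, with $w=\tilde y_i-\tilde y_j$,
$$m_{ij}=r_\varepsilon(w+\zeta_i-\zeta_j)-r_\varepsilon(w+\zeta_i)-r_\varepsilon(w-\zeta_j)+r_\varepsilon(w).$$
Write $a_i=|\zeta_i|$. The Lipschitz bound gives $|m_{ij}|\le2\min(a_i,a_j)$. We claim that
$$|m_{ij}|\le2\sqrt{a_ia_j}\,1\{|w|\le\delta\}+C\sqrt\varepsilon\,a_ia_j(\delta+|w|)^{-3/2}+C\varepsilon^{-2}a_ia_j(a_i+a_j).$$
Only the case $|w|>\delta$ needs checking. If $a_i+a_j\le|w|/2$, the Hessian bound in (5) gives the second term. Otherwise $\max(a_i,a_j)>|w|/4$. The Lipschitz bound then gives the second term when $|w|\le\varepsilon$ and the third when $|w|>\varepsilon$.

By (3), the average of $(\delta+|w|)^{-3}$ over $i\ne j$ is $O_P(\mathcal E(\delta))$. By Hölder's inequality, the three terms therefore average to
$$O_P\big(\delta^2(\delta^3\mathcal E(\delta))^{3/4}\big),\qquad\sqrt\varepsilon\,O_P\big(\delta^4\mathcal E(\delta)^{1/2}\big),\qquad\varepsilon^{-2}O_P(\delta^6),$$
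where the $O_P$ terms do not depend on $\varepsilon$. The diagonal contributes $O_P(\delta^2/n)$. The total is $\sqrt\varepsilon\,O_P(\Delta_n)+o_P(\Delta_n+1/n)$. Let $\varepsilon\to0$ and apply (8) with $h=0$. □

**Lemma 5.3** (Critical values)**.** The statistic $n\,\mathtt{dCov}(u,X)$ converges in law to a variable $\mathcal Q$ whose distribution function is continuous and strictly increasing on $[0,\infty)$. The permutation critical value of $n\,\mathtt{dCov}(\hat u,X)$ converges in probability to the $1-\alpha$ quantile $q_\alpha$ of $\mathcal Q$. The analogous statements hold for the smoothed statistic.

***Proof.*** Put $\Phi=\Phi_1\oplus\Theta_1$, or $\Phi=\Phi_1$ in the smoothed case. By the Hilbert space central limit theorem, $\mathcal Q$ is the squared norm of a nonzero centered Gaussian vector. This gives the first claim.

For a uniform permutation $\sigma$ and fixed vectors $f_i$, direct calculation gives
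$$nE_\sigma\|\operatorname{avg}_i\tilde x_{\sigma(i)}\otimes f_i\|^2=\tfrac n{n-1}\operatorname{avg}_i\|\tilde x_i\|^2\operatorname{avg}_i\|f_i-\bar f\|^2. \tag{9}$$
Take $f_i=\Phi(\hat u_i)-\Phi(Ou_i)$. The right side tends to zero by Lemma 2.1, so we may replace $\hat u$ by $u$ in the permutation law.

Now condition on the attributes and on two independent permutations $\sigma,\sigma'$. The vector
$$n^{-1/2}\sum_i(\tilde x_{\sigma(i)},\tilde x_{\sigma'(i)})\otimes\{\Phi(u_i)-E\Phi(u)\}$$
is a sum of independent centered terms of size $O(n^{-1/2})$. Its two components have vanishing cross-covariance, since $\operatorname{avg}_i\tilde x_{\sigma(i)}\otimes\tilde x_{\sigma'(i)}\to0$. Apply Lindeberg's theorem to finite-dimensional projections, and use (9) for the tails. The two permuted statistics then converge to independent copies of $\mathcal Q$. By Hoeffding's criterion [12, Theorem 15.2.3], this implies that the permutation law and its quantile converge in probability. □

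Under $H_0$, permuting the attributes does not change their joint law with the $u_i$. So (9) also gives
$$nE\|R_h(u)\|^2\le Ch,\qquad nE\big\{\|L_{1-\theta}(u)\|^2-\|L_{1+\theta}(u)\|^2\big\}\le C\theta . \tag{10}$$

**Lemma 5.4** (Long range)**.** Let $b_h=\tfrac12E\big[V^{-1}x\otimes D^2\Phi_h(u)[\Lambda^t\Sigma(Z)\Lambda^t]\big]$, where the Hessian is contracted with the matrix. For $\delta\le h\le2$, we have $\|b_h\|^2\le C\mathcal E(h)$ and
$$\|L_h(y)-L_h(u)-\delta^2b_h\|^2=O_P\big((\delta+\delta^2/h^2)\,\delta^4\mathcal E(h)\big)+o_P(1/n).$$

***Proof.*** The bound on $b_h$ follows from (6). Replacing $\tilde x_i$ by $x_i$ changes $L_h(y)-L_h(u)$ by $O_P(\sqrt{\delta/n})$. Expand $\Phi_h(y_i)$ about $u_i$ to second order, with integral remainder, and compute the expected squared norm of each averaged term. By (6), all contributions with $i=j$ are $O(\delta/n)$. For $i\ne j$ we use $E[\langle x_1,x_2\rangle\mid Z_1,Z_2]=0$.

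The linear term contributes zero, by Lemma 5.1(b).

In the quadratic term, replace $\eta_i\eta_i^T$ by $\delta^2\Sigma(Z_i)/V_i$. By Lemma 5.1(c) and (6), the error contributes $O(\delta^5\mathcal E(h))$, since the term $F$ averages to zero. What remains is an *i.i.d.* average with mean $\delta^2b_h$ and variance $O(\delta/n)$.

By (3) and (6), the remainder contributes at most $C\delta^6E(h+|Z-Z'|)^{-5}\le C\delta^6h^{-2}\mathcal E(h)$. □

**Lemma 5.5** (Short range)**.** Under the assumptions of Theorem 2.3, suppose that $\rho_n\to\rho\ge0$. Then there is $c_*>0$ such that
$$\|R_\delta(y)\|\ge c_*\delta^{(1+s)/2}-o_P(\delta^{(1+s)/2}+n^{-1/2}).$$

***Proof.*** Replacing $\tilde x_i$ by $x_i$ costs $O_P(\sqrt{\delta/n})$, and the diagonal terms are nonnegative. So it suffices to bound from below the average $W$ of
$$W_{ij}=\langle x_i,x_j\rangle\, r_\delta(y_i-y_j),\qquad i\ne j .$$

*Step 1: Concentration.* Put $\Omega(z,v)=\Sigma(z)/v-\rho\Gamma(z,z)$. The matrix $\Omega(Z,V)$ is positive semidefinite, because edge probabilities are at most one. Let $G\sim N(0,\Omega(Z,V))$ given $\omega$, and set
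$$w_n=\delta\,E\big[\langle x,x'\rangle\,r_1\big(\Lambda^t\{(Z-Z')/\delta+G-G'\}\big)\big].$$
We claim that $W=w_n+o_P(\delta^{1+s})$.

Fix $k\geq1$, and call a pair *near* if $|Z_i-Z_j|\le k\delta$. By (3), (5) and the dimension bound, the other pairs contribute at most $Ck^{s-3}\delta^{1+s}$ to $W$ in $L^1$. The same bound holds for $w_n$, with $\delta G$ in place of $\eta$.

A pair is near with probability $O(\delta^s)$, and $|W_{ij}|\le C\delta$. For a near pair, Lemma 5.1(d) and the continuity of $\Gamma$ let us replace $(\eta_1-\eta_2)/\delta$ by $G-G'$, at a cost of $o(\delta)$ in $E_{12}W_{12}$.

For two disjoint near pairs, the Gaussian cross-covariance of $(\eta_1-\eta_2)/\delta$ and $(\eta_3-\eta_4)/\delta$ is
$$\rho_n\{\Gamma(Z_1,Z_3)-\Gamma(Z_2,Z_3)-\Gamma(Z_1,Z_4)+\Gamma(Z_2,Z_4)\}=O(\delta).$$
Their conditional expectation therefore factorizes up to $o(\delta^2)$. Such pairs contribute $o(\delta^{2+2s})$ to the variance of the near part of $W$. Overlapping pairs contribute $O(\delta^{2+2s}/n+\delta^{2+s}/n^2)$, which is also $o(\delta^{2+2s})$. Letting $k\to\infty$ proves the claim.

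*Step 2: Localization.* The Fourier transform of $r_1(\Lambda^t\,\cdot)$ is at least $ce^{-C|\xi|^2}$. It therefore dominates $c|\hat f_0|^2$, where $f_0(a)=e^{-c_1|a|^2}$ and $c_1$ is small. Plancherel's theorem gives
$$w_n\ge c\delta\int\|F_n(w)\|^2dw,\qquad F_n(w)=E[x\,f_0(Z/\delta+G-w)].$$
Every ball of radius $\delta$ has $\mu$-mass at most $C\delta^s$. By Fubini's theorem,
$$\delta^{-1-s}w_n\ge c\int\mu(dz)\int_{|w|\le1}\|\delta^{-s}F_n(z/\delta+w)\|^2dw. \tag{11}$$
Let $\mathcal Z$ be the set of $z$ for which $X$ and $V$ are dependent given $Z=z$. By assumption $\mu(\mathcal Z)>0$. By Fatou's lemma, it suffices to show that the inner integral in (11) has a positive lower limit for almost every $z\in\mathcal Z$.

*Step 3: Passing to a tangent measure.* We use Preiss's device of tangent measures [13, Chapter 14]. Put $f_z(a)=E[x\,f_0(a+G)\mid Z=z]$. These functions are mixtures of Gaussians whose covariances lie in a compact set of positive definite matrices. In particular, $\|f_z(a)\|\le Ce^{-c|a|^2}$.

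The map $z\mapsto f_z$ takes values in the separable space of continuous functions vanishing at infinity. By the differentiation theorem for Radon measures [13, Chapter 2], almost every $z$ is a Lebesgue point of this map. Fix such a $z\in\mathcal Z$ at which $\mu$ has positive lower density, and put $\nu_n(B)=\delta^{-s}\mu(z+\delta B)$. Then $\nu_n(B(a,r))\le Cr^s$, and
$$\delta^{-s}F_n(z/\delta+w)=\int f_{z+\delta a}(a-w)\,\nu_n(da)=\int f_z(a-w)\,\nu_n(da)+o(1).$$

Suppose that the inner integral in (11) tends to zero along a subsequence. Along a further subsequence, $\nu_n$ converges vaguely to a measure $\nu$. This measure is nonzero by the lower density condition, and it satisfies $\nu(B(a,r))\le Cr^s$. By Gaussian decay the integrals converge, so $\int f_z(a-w)\nu(da)=0$ for $|w|\le1$. This function of $w$ is real analytic, and $f_z$ is even. Hence $f_z*\nu=0$ everywhere.

*Step 4: Contradiction.* The mean of $\Psi$ determines the law, so $E[x\mid Z=z,V]$ is not almost surely zero. By uniqueness of Laplace transforms, there is a vector $e$ for which the entire function
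$$H(\lambda)=E[\langle x,e\rangle\, \exp(-\lambda/V)\mid Z=z]$$
is not identically zero. Thus $H$ has no zero in some interval $(0,\lambda_0)$. The Fourier transform of $\langle f_z,e\rangle$ is
$$\hat f_0(\xi)\,\exp\big(\rho\,\xi^T\Gamma(z,z)\xi/2\big)\,H\big(\xi^T\Sigma(z)\xi/2\big).$$
The matrix $\Sigma(z)$ is positive definite, because $\kappa\ge c$ and $\mu$ lies in no hyperplane. So this transform has no zero in a punctured ball about the origin, and the tempered distribution $\hat\nu$ must vanish there.

Choose a nonzero Schwartz function $\chi\ge0$ with $\hat\chi$ supported in that ball. The Fourier transform of $\nu*\chi$ is supported at the origin, so $\nu*\chi$ is a polynomial. It is bounded, nonnegative and nonzero, and hence is a positive constant. But its average over $B(0,r)$ is $O(r^{s-p})$, which tends to zero because $s<p$. This contradiction completes the proof. □

### 5.3 Proofs of the Theorems

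***Proof of Theorem 2.2.*** Lemma 5.4 with $h=\delta$ gives $\|L_\delta(y)-L_\delta(u)\|^2=O_P(\Delta_n)+o_P(1/n)$. By (3) and (5),
$$E\|R_\delta(y)\|^2\le C\delta/n+C\,E\,r_\delta(y_1-y_2)\le C(\delta/n+\Delta_n),$$
and (10) bounds $R_\delta(u)$. Since $n\Delta_n\to0$, Lemma 5.2 yields
$$\mathtt{dCov}(\hat u,X)^{1/2}=\mathtt{dCov}(u,X)^{1/2}+o_P(n^{-1/2}).$$
Both conclusions now follow from Lemma 5.3. □

***Proof of Theorem 2.3.*** Here $\Delta_n\le C\delta^{1+s}$ and $\gamma_n=n\delta^{1+s}$, so part 1 follows from Theorem 2.2. For parts 2 and 3, it suffices to consider subsequences along which $\rho_n$ converges and $\gamma_n\to\gamma\in(0,\infty]$.

If $\gamma=\infty$, Lemmas 5.2 and 5.5 give $n\,\mathtt{dCov}(\hat u,X)\ge(c_*^2-o_P(1))\gamma_n$. The critical value is bounded in probability, so $\beta_n\to1$.

If $\gamma<\infty$, take $h=\sqrt\delta$. Since $s<3$,
$$\delta^4\mathcal E(h)\le C\delta^4h^{s-3}=o(\delta^{1+s})=o(1/n).$$
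Lemma 5.4 and (10) then give $n\|L_h(y)\|^2=n\,\mathtt{dCov}(u,X)+o_P(1)$. Also $\|R_h(y)\|\ge\|R_\delta(y)\|$. By Lemmas 5.2 and 5.5,
$$n\,\mathtt{dCov}(\hat u,X)\ge n\,\mathtt{dCov}(u,X)+c_*^2\gamma-o_P(1).$$
Lemma 5.3 gives $\liminf\beta_n\ge \Pr(\mathcal Q>q_\alpha-c_*^2\gamma)>\alpha$. □

***Proof of Theorem 2.4.*** If $d/\sqrt n\to\infty$, then $\delta^2=o(n^{-1/2})$. Lemma 5.4 gives $\|L_h(y)-L_h(u)\|=o_P(n^{-1/2})$ for each fixed $h\in(0,2]$. Combine this with Lemma 5.2, (8) and (10), and let $\theta\to0$. We obtain $n\|L_1(\hat u)\|^2=n\|L_1(u)\|^2+o_P(1)$, and Lemma 5.3 proves part 1.

If $d/\sqrt n\to0$, then $\|L_{3/2}(u)\|=o_P(\delta^2)$. Lemmas 5.2 and 5.4, together with (8) at $\theta=1/2$, give
$$\mathtt{dCov}(\hat u,X)^{1/2}\ge\|L_1(\hat u)\|\ge\tfrac12\delta^2\|b_{3/2}\|-o_P(\delta^2).$$
Since $n\delta^4\to\infty$, it remains to show that $b_{3/2}\ne0$.

Put $m(z)=E[x/V\mid Z=z]$. If $m(z)=0$, then reweighting the law of $X$ proportionally to $E[V^{-1}\mid Z=z,X]$ preserves the mean of $\Psi$, and hence preserves the law. By assumption this fails on a set of positive $\mu$-measure. So the signed measure $\sigma=\langle m,e\rangle\mu$ is nonzero for some vector $e$.

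Suppose that $b_{3/2}=0$. The Fourier density in (7) is positive, so
$$\int\xi^T\Sigma(z)\xi\,e^{i\xi\cdot z}\,\sigma(dz)=0\quad\text{for all }\xi .$$
This says that $\sum_{k,l}\partial_k\partial_l(\Sigma_{kl}\,\sigma)=0$ as a distribution. The coefficients are polynomials. Since $\kappa(z,Z')$ is affine in $z$, it stays positive on an open convex neighborhood of the support of $\mu$, and $\Sigma$ is positive definite there.

Distributional solutions of an elliptic equation with analytic coefficients are analytic [14, Theorem 8.6.1]. Thus $\sigma$ is analytic and compactly supported in a connected open set, which forces $\sigma=0$. This contradiction proves part 2. □
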